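# Limits of Exact Cauchy Steps in Second-Order Conic-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-phase method of Goldberg and Leyffer for convex quadratic programming over second-order cones backtracks along the projected-gradient path, because the Cauchy point has no closed form. We study what exact Cauchy points would achieve after the active set is identified, near a unique, strictly complementary solution with positive definite reduced Hessian. For bound constraints the answer is classical: Kantorovich's rate and Akaike's asymptotic two-cycle. Neither extends to cones. We determine the best reduction per iteration that a search along the path can guarantee, and we attain it with one three-dimensional cone. We then give a four-variable problem with Hessian diag(2,3,1,1) on which Cauchy steps are chaotic. From almost every nearby point with the optimal active set, the step lengths are not asymptotically periodic unless convergence is superlinear. From suitable points they encode any binary sequence. Adding one bound that violates strict complementarity transfers these sequences to the active sets.

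**Keywords: Conically Constrained Quadratic Program, Projected Gradient Method, Cauchy Point.**

**AMS-MSC2010: 90C20, 90C25, 65K05**

## 1 Introduction

Active-set methods for bound-constrained quadratic programming, such as that of Moré and Toraldo [10], combine projected-gradient steps with subspace minimization. Goldberg and Leyffer [5] extend this design to second-order cones and establish finite identification of the active set under strict complementarity. They single out one obstacle: the projected-gradient path is curved, so they replace the Cauchy point by a backtracking step whenever a cone is active away from its apex. A natural improvement is to compute the Cauchy point exactly. We show how far that improvement can go.

Write $w=(\bar w,w_n)\in\mathbb R^n$ and $\mathcal Q_n=\{w:\|\bar w\|\le w_n\}$. For $G\succeq0$ and $z=(z[1],\dots,z[m])$, the problem is

$$\min\ q(z)=g^Tz+\tfrac12z^TGz\quad\text{subject to}\quad z\in\mathcal Q=\mathcal Q_{n_1}\times\dots\times\mathcal Q_{n_m}.\tag{1}$$

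The projected-gradient path from $z$ is $z(\alpha)=P_{\mathcal Q}(z-\alpha\nabla q(z))$, $\alpha\ge0$. The *Cauchy step* is the first local minimizer of $q(z(\alpha))$. The *Cauchy iteration* sets $z^{(k)}=z^{(k-1)}(\alpha_k)$, where $\alpha_k$ is the Cauchy step at $z^{(k-1)}$.

**The Bound-Constrained Case.** Suppose that all $n_\ell=1$. Near a nondegenerate solution, and after identification, the Cauchy iteration is steepest descent in the free variables. Each step multiplies the objective error by at most Kantorovich's factor $((\kappa-1)/(\kappa+1))^2$, where $\kappa$ is the condition number of the reduced Hessian. Unless the iteration terminates, both $\alpha_{2k}$ and $\alpha_{2k+1}$ converge, and the ratio of successive errors has a positive limit. This is Akaike's theorem [1, 4]. It fails for the following problem, which has the same constraints as the small examples in [5].

**Example 1.** *Let $z=(x,y_1,y_2,y_3)\in\mathcal Q_1\times\mathcal Q_3$ and*

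$$G=\operatorname{diag}(2,3,1,1),\qquad g=(-2,0,-2,0)^T.$$

*The solution $z^*=(1,0,1,1)^T$ has multiplier $\nabla q(z^*)=(0,0,-1,1)^T$ and is strictly complementary.*

**Summary of Results.** Our results are local, assume exact arithmetic, and concern the first phase run on its own from a point with the optimal active set.

- Proposition 1 gives the sharp replacement for Kantorovich's factor, under Assumption 1 below. It can equal $3-2\sqrt2$ when $\kappa=1$.
- Proposition 2 shows that Akaike's conclusion fails in Example 1 from almost every such point, even if longer periods are allowed.
- Proposition 3 shows that the step lengths in Example 1 can encode any binary sequence.
- Proposition 4 adds a degenerate bound, after which the active sets can encode any binary sequence.

In the examples of Propositions 1–3 the Cauchy step is also the global minimizer along the path, so a more thorough search changes nothing.

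**Related Work.** Exact search along the projection path was studied by McCormick and Tapia [9]. Luenberger [8] proved that exact search along *geodesics* has the Kantorovich rate of the reduced Hessian of the Lagrangian, the so-called canonical rate. Proposition 1 shows that this rate does not transfer to the projection path. Taylor, Hendrickx, and Glineur [12] proved the Kantorovich bound for exact proximal-gradient search in terms of the conditioning of the objective alone. Our bound refines theirs locally by including the curvature of the cones. The linearization in Lemma 1 is known for fixed steps; see Liang, Fadili, and Peyré [7] and Vu and Raich [13].

Chaos has been observed in unconstrained gradient methods that abandon exact search [3]. Bolte and Pauwels [2] construct smooth nonquadratic convex functions on which exact search fails to converge. We know of no earlier proof of chaos for exact search at a nondegenerate minimizer. Proposition 2 uses a standard invariant-cone argument; Yu [14] uses related ideas for unconstrained steepest descent. Proposition 3 uses the path-stretching approach to horseshoes [6, 11].

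**Outline.** Section 2 derives a local model of the Cauchy step. Section 3 determines the worst-case rate, Section 4 analyzes Example 1, and Section 5 concludes.

## 2 Cauchy Steps near a Solution

Let $c_\ell(z)=z[\ell]_{n_\ell}-\|\overline{z[\ell]}\|$. As in [5], $\mathcal A_0(z)$ indexes the zero blocks of $z$, and $\mathcal A_+(z)$ indexes the nonzero blocks with $c_\ell(z)=0$. For a solution $z^*$, put $q^*=q(z^*)$, $\nu^*=\nabla q(z^*)$, and

$$\mathcal M=\{z\in\mathcal Q:\ \mathcal A_0(z)=\mathcal A_0(z^*),\ \mathcal A_+(z)=\mathcal A_+(z^*)\}.$$

This is an analytic manifold, which we take to have positive dimension. Let the columns of $Z$ be an orthonormal basis of its tangent space at $z^*$. We use $e=Z^T(z-z^*)$ as local coordinates, so that $z=z^*+Ze+O(\|e\|^2)$ on $\mathcal M$.

For $\ell\in\mathcal A_+(z^*)$ we have $\nu^*[\ell]=\lambda_\ell\nabla c_\ell(z^*)[\ell]$ with $\lambda_\ell\ge0$. Define

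$$B=Z^TGZ,\qquad H=-\sum_{\ell\in\mathcal A_+(z^*)}\lambda_\ell Z^T\nabla^2c_\ell(z^*)Z,\qquad A=B+H.$$

Both $B$ and $H$ are positive semidefinite, and $A$ is the reduced Hessian of the Lagrangian. With $\|e\|_A^2=e^TAe$, expanding the Lagrangian gives

$$q(z)-q^*=\tfrac12\|e\|_A^2+O(\|e\|^3)\qquad(z\in\mathcal M).\tag{2}$$

**Assumption 1.** *The solution $z^*$ is unique, $z^*+\nu^*\in\operatorname{int}\mathcal Q$, and $A\succ0$.*

### 2.1 Linearizing the Projected-Gradient Path

**Lemma 1.** *Under Assumption 1, the following hold.*

*(i) There is a neighborhood $U$ of $z^*$ such that $z\in\mathcal M\cap U$ and $z(\alpha)\in U$ imply $z(\alpha)\in\mathcal M$.*

*(ii) Fix $\bar\alpha$. For $z\in\mathcal M$ near $z^*$ and $\alpha\in[0,\bar\alpha]$, the coordinates $e(\alpha)$ of $z(\alpha)$ are given by an analytic function of $(e,\alpha)$, and*

$$e(\alpha)=J(\alpha)e+O(\|e\|^2),\qquad J(\alpha)=(I+\alpha H)^{-1}(I-\alpha B).$$

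*(iii) If $z,z(\alpha)\in\mathcal M$ are near $z^*$ and $\|e(\alpha)\|=O(\|e\|)$, then, uniformly for $\alpha$ bounded away from zero,*

$$Be+He(\alpha)+(e(\alpha)-e)/\alpha=O(\|e\|^2).$$

*Proof.* (i) For $\ell\in\mathcal A_0(z^*)$ we have $z[\ell]=0$ and $\nabla q(z)[\ell]\in\operatorname{int}\mathcal Q_{n_\ell}$, so this block projects to zero. For $\ell\in\mathcal A_+(z^*)$, the product $\nabla c_\ell(z)^T\nabla q(z)$ is near $2\lambda_\ell>0$. Concavity gives $c_\ell(z-\alpha\nabla q(z))<0$ for $\alpha>0$, so this block projects to the boundary. Inside a small $U$, nonzero blocks stay nonzero and interior blocks stay interior.

(iii) The optimality conditions for the projection are

$$\nabla q(z)+(z(\alpha)-z)/\alpha=\sum_{\ell\in\mathcal A_+(z^*)}\lambda_\ell'\nabla c_\ell(z(\alpha))+\zeta,$$

where $\zeta$ is supported on the zero blocks. The last coordinate of block $\ell$ gives $\lambda'_\ell=\lambda_\ell+O(\|e\|)$. Multiply by $Z^T$ and expand at $z^*$, noting that $Z^T$ annihilates $\nu^*$, $\zeta$, and each $\nabla c_\ell(z^*)$ in the sum.

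(ii) Projection is nonexpansive, so $z(\alpha)=z^*+O(\|e\|)$ uniformly on $[0,\bar\alpha]$. By the proof of (i), each block is projected by one fixed formula: the identity, zero, or $w\mapsto\frac12(\|\bar w\|+w_n)(\bar w/\|\bar w\|,1)$ with $\bar w\ne0$. These are analytic, and (iii) identifies the derivative at $e=0$. □

### 2.2 Locating the Cauchy Point

The model objective along the path is $E_e(\alpha)=\frac12\|J(\alpha)e\|_A^2$. When it has a unique stationary point $\hat\alpha(e)$, we put $\Phi_0(e)=J(\hat\alpha(e))e$.

**Lemma 2.** *Let Assumption 1 hold, and let $C$ be a compact set of unit vectors such that, for every $u\in C$,*

*(a) $E_u$ has exactly one stationary point in $[0,\infty)$, this point is positive, and $E_u''>0$ there;*

*(b) no $w$ with $\|w\|_A\le\|u\|_A$ solves $Hw=-Bu$.*

*Then, for all small $e\neq0$ with $e/\|e\|\in C$, the Cauchy step is the unique global minimizer of $q(z(\alpha))$ and equals $\hat\alpha(e)+O(\|e\|)$. The step and the next iterate $\Phi(e)$ are analytic in $e$, and*

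$$\Phi(e)=\Phi_0(e)+O(\|e\|^2),\qquad D\Phi(e)=D\Phi_0(e)+O(\|e\|).$$

*Proof.* Write $e=ru$, with $u$ in a neighborhood of $C$, and fix $\bar\alpha>\max_C\hat\alpha$. By (2) and Lemma 1(ii), $(q(z(\alpha))-q^*)/r^2$ extends analytically in $(\alpha,r,u)$ to $r=0$, where it equals $E_u(\alpha)$. By (a), for small $r$ it has exactly one stationary point in $[0,\bar\alpha]$, and it decreases before that point and increases after it. The implicit function theorem makes this point analytic in $(r,u)$. Hence $\Phi(ru)=r\Psi(r,u)$ with $\Psi$ analytic and $\Psi(0,u)=\Phi_0(u)$, which gives the estimates.

Suppose that along some sequence $e\to0$ another step $\alpha$ does at least as well. Since $\bar\alpha$ was arbitrary, these steps tend to infinity. Their objective values tend to $q^*$, so convexity and uniqueness of $z^*$ give $z(\alpha)\to z^*$. Thus $z(\alpha)\in\mathcal M$, and (2) gives $\|e(\alpha)\|_A\le(1+o(1))\|e\|_A$. Divide the relation in Lemma 1(iii) by $\|e\|$ and pass to a convergent subsequence. The limit contradicts (b). □

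## 3 The Worst-Case Rate

Put $\mu=\lambda_{\min}(B)$, $a=\lambda_{\min}(A)$, and $L=\lambda_{\max}(B)$. The matrix $H$ is singular, because it vanishes on interior blocks and along the generator of each active cone. Hence $\mu\le a\le L$. For $a>0$, let $\rho$ be the unique solution in $[0,1)$ of

$$(1+\rho)\bigl(\mu+\rho(a-\mu)\bigr)=(1-\rho)L.\tag{3}$$

For bounds, $a=\mu$ and $\rho=(L-\mu)/(L+\mu)$. If $a>\mu$, then

$$\frac{L-a}{L+a}<\rho<\frac{L-\mu}{L+\mu}.$$

**Proposition 1.**

*(i) Under Assumption 1,*

$$\limsup_{z\to z^*,\ z\in\mathcal M}\ \inf_{\alpha\ge0}\ \frac{q(z(\alpha))-q^*}{q(z)-q^*}\le\rho^2.$$

*(ii) For all $0\le\mu<a\le L$ there is a problem on $\mathcal Q_3$ with these parameters that satisfies Assumption 1, has $A=\operatorname{diag}(L,a)$, and has the following property. From a relatively open set of starting points in $\mathcal M$ accumulating at $z^*$, every Cauchy step minimizes $q$ over the entire path, and*

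$$\frac{q(z^{(k+1)})-q^*}{q(z^{(k)})-q^*}\to\rho^2.$$

*Proof.* (i) The matrix $J(\alpha)=I-\alpha(I+\alpha H)^{-1}A$ is self-adjoint in the $A$-inner product. Take $\alpha=\alpha^*=(1+\rho)/L$. By (3),

$$1-\alpha^*L=-\rho,\qquad\frac{1-\alpha^*\mu}{1+\alpha^*(a-\mu)}=\rho.\tag{4}$$

A unit eigenvector $u$ has eigenvalue

$$\theta=\frac{1-\alpha u^TBu}{1+\alpha u^THu}\ge-\rho.$$

With $t=u^TAu\ge a$ we have $u^THu\le t-\mu$, and therefore

$$\theta=1-\frac{\alpha t}{1+\alpha u^THu}\le\frac{1-\alpha\mu}{1+\alpha(t-\mu)}\le\rho.$$

Thus $\|J(\alpha^*)\|_A\le\rho$. Now apply (2) and Lemma 1(ii).

(ii) Let $h=a-\mu$, $G=\operatorname{diag}(\mu,L,L)$, and $g=(0,-L-h,-L+h)^T$. Then $z^*=(0,1,1)^T$ and $\nu^*=h(0,-1,1)^T$ are strictly complementary. Strict convexity determines the last two coordinates of any solution, and feasibility then determines the first. In the tangent basis $(0,1,1)^T/\sqrt2$, $(1,0,0)^T$ we have $B=\operatorname{diag}(L,\mu)$ and $H=\operatorname{diag}(0,h)$, so

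$$E_e'(\alpha)=L^2e_1^2(\alpha L-1)-a^2e_2^2\frac{1-\alpha\mu}{(1+\alpha h)^3}.$$

Suppose $e_1e_2\ne0$. Then $E_e''>0$ where $\alpha\mu<1$, and $E_e'>0$ where $\alpha\mu\ge1$. There is exactly one root, and it lies in $(1/L,1/\mu)$, with $1/0=\infty$. This proves (a) of Lemma 2, and (b) holds because $e_1\neq0$.

With $s=|ae_2/(Le_1)|$, the model step and the next value of $s$ satisfy

$$s^2=\frac{(\alpha L-1)(1+\alpha h)^3}{1-\alpha\mu},\qquad s_+=\frac{(1+\alpha h)^2}{s}.$$

The first identity gives $0<d\log(1+\alpha h)/d\log s<2/3$. The map $\log s\mapsto\log s_+$ therefore has derivative in $(-1,1/3)$. By (4), it fixes the value $s^*$ whose step is $\alpha^*$.

On any compact interval centered at $\log s^*$ this map is a contraction, and the true iteration differs from it by $O(\|e\|)$. For small initial errors, the true iterates stay in that interval, tend to $z^*$ by (i), and satisfy $s\to s^*$. At $s^*$ both coordinates are multiplied in modulus by $\rho$, so (2) gives the claimed limit. □

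Consequently, no rule for choosing the step length can guarantee a factor below $\rho^2$ at each iteration. For $\mu=0$ and $a=L=1$, the reduced Hessian is the identity and the canonical rate is zero, whereas $\rho^2=3-2\sqrt2$.

## 4 Failure of the Two-Cycle

In Section 3, curvature steered the iterates toward the slowest zigzag. In Example 1 it acts on the stiffest direction and destabilizes the zigzag instead.

Use the coordinates $e=((y_2+y_3-2)/\sqrt2,\ x-1,\ y_1)$. Then $B=\operatorname{diag}(1,2,3)$, $H=\operatorname{diag}(0,0,1)$, and $J=\operatorname{diag}(f_1,f_2,f_3)$, where

$$f_1=1-\alpha,\qquad f_2=1-2\alpha,\qquad f_3=\frac{1-3\alpha}{1+\alpha}.$$

Differentiation gives

$$E_e'=e_1^2(\alpha-1)+4e_2^2(2\alpha-1)+16e_3^2\frac{3\alpha-1}{(1+\alpha)^3},\qquad E_e''=e_1^2+8e_2^2+96e_3^2\frac{1-\alpha}{(1+\alpha)^4}.\tag{5}$$

For $e\ne0$, the function $E_e'$ is negative below $1/3$, strictly increasing on $[0,1]$, and positive above $1$. Its unique root lies in $[1/3,1]$ and is simple. Moreover, $Hw=-Bu$ forces $u_1=u_2=0$ and $w_3=-3u_3$, so $\|w\|_A\ge3\|u\|_A$. Lemma 2 thus applies on the whole unit sphere. By Proposition 1(i), the Cauchy iteration converges from every point of $\mathcal M$ near $z^*$.

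### 4.1 Typical Starting Points

We call $(\alpha_k)$ *asymptotically periodic* if $\alpha_k-b_k\to0$ for some periodic sequence $(b_k)$.

**Proposition 2.** *In Example 1, for almost every $z^{(0)}\in\mathcal M$ near $z^*$, the Cauchy iteration does not terminate, and either $(\alpha_k)$ is not asymptotically periodic or $\|z^{(k)}-z^*\|^{1/k}\to0$.*

*Proof.* We show that an exceptional orbit approaches a periodic direction of $\Phi_0$, and that this direction is unstable.

*Step 1: a determinant.* The map $\Phi_0$ preserves coordinate subspaces. Suppose that $e$ has support $S\ni3$ and that $f_i(\hat\alpha(e))\ne0$ for $i\in S$. We have $D\Phi_0=J+J'e\,\nabla\hat\alpha^T$ and $\partial_i\hat\alpha=-2A_{ii}e_if_if_i'/E_e''$. On the coordinate subspace of $S$, therefore,

$$\det D\Phi_0=\Bigl(1-\frac{2\Sigma}{E_e''}\Bigr)\prod_{i\in S}f_i,\qquad\Sigma=\sum_iA_{ii}e_i^2(f_i')^2.$$

Since $f_3<0<f_3''$, we have $0<E_e''=\Sigma+4e_3^2f_3f_3''<\Sigma$. Thus

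$$|\det D\Phi_0|>\prod_{i\in S}|f_i|.\tag{6}$$

In particular, the analytic function $\det D\Phi$ is not identically zero on the punctured ball. Its zeros form a null set, so preimages of null sets under $\Phi$ are null. Hence almost no orbit terminates.

*Step 2: limit directions.* Take a nonterminating orbit with $\alpha_k-b_k\to0$, where $b_k\in[1/3,1]$ has period $p$. After doubling $p$, we may assume that $p$ is even and that $\theta_i=\prod_{k=1}^pf_i(b_k)\ge0$. The vectors $w_j=e^{(jp)}$ satisfy

$$w_{j+1}=\operatorname{diag}(\theta_1,\theta_2,\theta_3)w_j+o(\|w_j\|).$$

We use the classical Poincaré–Perron argument. Split the coordinates at a gap between distinct values of $\theta_i$, and let $t_j$ be the ratio of the norm of the upper part of $w_j$ to that of the lower part. There is $c>1$ such that, for every small $\delta$ and all large $j$, $t_j\ge\delta$ implies $t_{j+1}\ge\min(ct_j,1/\delta)$. So $t_j$ tends to $0$ or to $\infty$. Applying this at each gap yields a value $\theta$ such that the coordinates outside $\mathcal I=\{i:\theta_i=\theta\}$ are $o(\|w_j\|)$. In particular, $w_{j+1}=\theta w_j+o(\|w_j\|)$.

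If $\theta=0$, the second alternative of the proposition holds. Assume $\theta>0$, and let $u$ be a limit point of $w_j/\|w_j\|$. By continuity, the model orbit of $u$ has steps $b_k$, and $\Phi_0^p(u)=\theta u$. Its stationarity conditions are

$$\sum_{i\in\mathcal I}R_{ki}u_i^2=0,\qquad R_{ki}=A_{ii}f_i(b_k)f_i'(b_k)\prod_{j<k}f_i(b_j)^2\ne0.\tag{7}$$

Hence $u$ has at least two nonzero coordinates.

We claim that *if $1,2\in\mathcal I$ and $R_{k1}/R_{k2}$ is independent of $k$, then $\theta_3>\theta$.* For $i=1,2$ we have $R_{k+1,i}/R_{ki}=f_i(b_k)f_i(b_{k+1})$. Equality of these two ratios means $b_k+b_{k+1}=3b_kb_{k+1}$, which implies $b_kb_{k+1}\ge4/9$. Then

$$0\le f_1(b_k)f_1(b_{k+1})=1-2b_kb_{k+1}\le\tfrac19,\qquad f_3(b_k)f_3(b_{k+1})=\frac1{1+4b_kb_{k+1}}\ge\tfrac15,$$

and the claim follows.

If $|\mathcal I|=3$, the claim shows that the equations (7) are not all proportional. So, whether $|\mathcal I|$ is two or three, they determine the unit vector $u$ up to signs. Successive vectors $w_j/\|w_j\|$ differ by $o(1)$, and therefore converge to a single $u$.

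*Step 3: instability.* The matrix $K=D(\Phi_0^p)(u)$ has spectral radius greater than $\theta$. If $u_3\ne0$, multiplying (6) over a period shows that the restriction of $K$ to the support $S$ of $u$ has determinant of modulus greater than $\theta^{|S|}$. If $u_3=0$, then (7) gives $R_{k1}/R_{k2}=-u_2^2/u_1^2$, so $\theta_3>\theta$ by the claim. In this case $\theta_3$ is an eigenvalue of $K$, because $\hat\alpha$ is even in $e_3$.

*Step 4: measure.* Choose $\theta<\theta'<\theta''$ below the spectral radius, with no eigenvalue modulus in $[\theta',\theta'']$. There are a $K$-invariant splitting $\mathbb R^3=X\oplus Y$, with $X\ne\{0\}$, and norms such that $|Kd|\ge\theta''|d|$ on $X$ and $|Kd|\le\theta'|d|$ on $Y$. Let $V$ be a thin, short, open convex cone about the ray through $u$. On $V$ we have $\|\Phi^p(e)\|\le\theta'\|e\|$, and $D(\Phi^p)$ is as close to $K$ as we wish.

Consider two distinct points all of whose $\Phi^p$-iterates lie in $V$. If their difference $d$ satisfies $|d_X|\ge|d_Y|$, this inequality persists, and each period multiplies $|d_X|$ by at least $(\theta'+\theta'')/2$. This is impossible, since both orbits are $O((\theta')^j)$. The set of such points thus lies in a Lipschitz graph over $Y$ and is null.

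For each $p$, countably many of these cones cover the relevant directions $u$. Every orbit with $\theta>0$ eventually enters one of the corresponding null sets, and Step 1 completes the proof. □

### 4.2 Prescribing the Step Lengths

For $e_1>0$ and $e_3\ne0$, put $s=4|e_3|/e_1$ and $v=2e_2/e_1$. By (5), the model step is the unique $\alpha\in(1/3,1)$ with

$$1-\alpha=v^2(2\alpha-1)+s^2\frac{3\alpha-1}{(1+\alpha)^3}.\tag{8}$$

The map $\Phi_0$ induces a continuous map of the half-plane $s>0$ into itself:

$$F(s,v)=\left(s\,\frac{3\alpha-1}{1-\alpha^2},\ v\,\frac{1-2\alpha}{1-\alpha}\right).\tag{9}$$

A step near $1/2$ almost annihilates $v$. The orbit then follows the axis $v=0$ until $v$ has grown back, and the size of the residue determines how long this takes. In the next lemma, $(s_k,v_k)=F^k(s,v)$, the model step producing this point is $\alpha_k$, and we set $\Lambda=[1,4/3]$ and $\omega_n=2^{-n^2/2}$.

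**Lemma 3.** *Let $n$ be sufficiently large, and choose a sign. Every path in $\Lambda\times\mathbb R$ on which $v$ takes both values $\pm\omega_n$ has a subpath in $\Lambda\times[-\omega_n,\omega_n]$ on which the following hold, with $o(1)$ uniform as $n\to\infty$.*

*(i) $\alpha_k\notin[0.49,0.51]$ for $1\le k\le2n+2$, and $|v_k|\le1$ for $0\le k\le2n$.*

*(ii) $v_{2n+1}$ has the chosen sign, $1/v_{2n+1}=o(1)$, and $v_{2n+2}/v_{2n+1}=\frac12+o(1)$. Also, $\alpha_{2n+2}=\frac13+o(1)$ and $\alpha_{2n+3}=\frac12+o(1)$.*

*(iii) $s_{2n+3}\in[1.05,1.3]$, and $v_{2n+3}$ takes both values $\pm2^{-n}$.*

*Proof. Step 1: the axis.* For $v=0$, equations (8) and (9) become

$$s^2=\chi(\alpha_1):=\frac{(1-\alpha_1)(1+\alpha_1)^3}{3\alpha_1-1},\qquad s_1=\frac{(1+\alpha_1)^2}{s},$$

where $\chi$ decreases on $(1/3,1)$. Let $s\le4/3$. Since $\chi(0.6)=2.048>16/9$, we have $\alpha_1>0.6$ and $s_1>1.92$. Since $\chi(0.49)<3.6<1.92^2$, we have $\alpha_2<0.49$. Hence

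$$s_2=s\left(\frac{1+\alpha_2}{1+\alpha_1}\right)^2<\tfrac78s.\tag{10}$$

*Step 2: small $s$.* Put $\tau=v/s^{3/2}$ and $\tau_k=v_k/s_k^{3/2}$. Let $s\to0$ with $|\tau|\le1$, and let $\sim$ denote equality up to a uniform factor $1+o(1)$. Equations (8) and (9) give

$$1-\alpha_1\sim s^2/4,\qquad s_1\sim4/s,\qquad v_1\sim-4v/s^2.$$

Since $(1+v_1^2)/s_1^2\to0$, the next step tends to $1/3$, and $3\alpha_2-1\sim\frac{64}{81}(2+v_1^2)/s_1^2$. Therefore

$$s_2\sim\tfrac49(s+8\tau^2),\qquad v_2\sim\frac{v_1}2\sim-\frac{2\tau}{\sqrt s},\qquad\tau_2\sim-\frac{27\,\tau}{4\sqrt s\,(s+8\tau^2)^{3/2}}.\tag{11}$$

If $s\le|\tau|\le1$, then $s+8\tau^2\le9|\tau|$, so $|\tau_2|\ge(\frac14+o(1))s^{-1/2}>1$. We can thus fix $\bar s<1$ such that, for $s\le\bar s$ and $|\tau|\le1$, we have $\alpha_1>0.51$, $\alpha_2<0.49$, and

$$|\tau_2|\le1\ \Longrightarrow\ |\tau|<s,\quad s/3\le s_2\le s/2,\quad|v_2|\ge|v|/s^2,\quad|v_1|\le1.\tag{12}$$

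*Step 3: reaching small $s$.* By Step 1 and compactness, there are $j_0$ and $c,\omega>0$, independent of $n$, such that on $\Lambda\times[-\omega,\omega]$

$$c\le s_{2j_0}\le\bar s,\qquad|v_{2j_0}|\ge c|v|.$$

We may also require that, for $k\le2j_0$, we have $|v_k|\le1$, with $\alpha_k>0.51$ for odd $k$ and $\alpha_k<0.49$ for even $k$. Take $n>j_0$ with $\omega_n\le\omega$.

*Step 4: selecting the subpath.* The given path contains a subpath from $v=0$ to $v=\omega_n$ with $0\le v\le\omega_n$, and a similar subpath to $v=-\omega_n$. Follow either one from $v=0$, where all $\tau_k$ vanish. As long as $\max_{j_0\le j\le n}|\tau_{2j}|\le1$, repeated use of (12) gives

$$c\,3^{-n}\le s_{2j}\le2^{j_0-j}\quad(j_0\le j\le n),\qquad1\ge|v_{2n}|\ge c|v|\,2^{(n-j_0)(n-j_0-1)}.$$

For large $n$ the last inequality excludes $|v|=\omega_n$. So there is a first point where the maximum equals one. By (12), it is attained only at $j=n$.

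Up to this point (i) holds, and the first $2n+2$ steps lie alternately above and below $1/2$. By (9), the choice of subpath therefore selects the sign of $v_{2n+1}$. Since $|\tau_{2n}|$ runs from $0$ to $1$, we can restrict to a subpath on which $\frac{32}9\tau_{2n}^2$ stays in $[1.6,1.9]$ and joins the two endpoints.

*Step 5: the return.* On this subpath, (11) gives

$$s_{2n+2}=\tfrac{32}9\tau_{2n}^2+o(1),\qquad|v_{2n+2}|\to\infty,\qquad|v_{2n+2}|=O(3^{n/2}).$$

Then (8) forces $\alpha_{2n+3}\to1/2$, which together with Step 2 proves (ii). Equations (8) and (9) also yield

$$s_{2n+3}=\tfrac23s_{2n+2}+o(1),\qquad v_{2n+3}v_{2n+2}=\tfrac8{27}s_{2n+2}^2-1+o(1).$$

Thus $s_{2n+3}\in[1.05,1.3]$. The last expression is below $-0.2$ at one end of the subpath and above $0.05$ at the other. So $v_{2n+3}$ has opposite signs at the ends, with modulus at least a constant times $3^{-n/2}$. For large $n$ this exceeds $2^{-n}$. □

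We now return to the true iteration.

**Proposition 3.** *Let $p$ be a sufficiently large odd integer, and let $p_1,p_2,\dots$ be any sequence in $\{p,p+2\}$. In Example 1 there are starting points in $\mathcal M$, arbitrarily close to $z^*$, whose Cauchy steps satisfy*

$$|\alpha_k-\tfrac12|<\tfrac1{200}\quad\Longleftrightarrow\quad k\in\{p_1,\ p_1+p_2,\ p_1+p_2+p_3,\ \dots\}.$$

*Proof.* Write $p=2n+3$ and $\mathcal R=\Lambda\times[-\omega_n,\omega_n]$. Fix $\delta<\min\{1/400,2^{-n-2}\}$. The first $p+2$ images of $\mathcal R$ under $F$ lie in a compact subset of $\{s>0\}$. By Lemma 2 and uniform continuity, there is $\varepsilon>0$ with the following property. If $z\in\mathcal M$ has $q(z)<q^*+\varepsilon$, $e_1>0$, and $(s,v)\in\mathcal R$, then its next $p+2$ iterates have $e_1>0$, and their coordinates $(s,v)$ and step lengths are within $\delta$ of the model values.

Call a path in $\mathcal M$ *admissible* if $q<q^*+\varepsilon$, $e_1>0$, and $s\in\Lambda$ along it, and if $v$ takes both values $\pm\omega_n$. Such paths exist arbitrarily close to $z^*$.

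Apply Lemma 3 to an admissible path, with $n$ if $p_1=p$ and with $n+1$ otherwise. On the resulting subpath, the first $p_1$ true steps have the required pattern. The image of this subpath under $\Phi^{p_1}$ is again admissible. Indeed, $q$ has decreased, $s$ is within $\delta$ of $[1.05,1.3]$, and $v$ reaches both signs with modulus at least $2^{-n-1}-\delta\ge\omega_n$.

Repeating with $p_2,p_3,\dots$ produces nested nonempty compact parameter intervals of the original path. Any point of their intersection gives the required starting point. □

### 4.3 Prescribing the Active Sets

Example 2 of [5] shows that the active set can stay unchanged for an iteration before it has settled. With a degenerate bound and Cauchy steps, long pauses can recur forever, and they can end in an arbitrary pattern. Add a variable $\xi\ge0$ to Example 1 and minimize

$$q(z)+2\xi^2-\eta\,\xi\,d(z),\qquad d(z)=2x-y_2-y_3.\tag{13}$$

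For small $\eta>0$ this objective is strictly convex. The solution is $(z^*,0)$, and the new bound has multiplier zero.

**Proposition 4.** *For every sufficiently large odd $p$ there is a strictly convex problem (13) with the following property. For every set $\mathcal S$ of positive integers, there are starting points arbitrarily close to the solution such that the active set of the $k$th Cauchy iterate differs from the optimal one exactly when $k\in\{jp-1:j\in\mathcal S\}$.*

*Proof.* Along the projected-gradient path,

$$\xi(\alpha)=\max\{0,\ (1-4\alpha)\xi+\alpha\eta\,d(z)\},\qquad d(z)=e_1(v-\sqrt2).$$

We repeat the preceding construction with $\xi=0$ on admissible paths and all $p_j=p=2n+3$. In the $j$th use of Lemma 3 we choose the positive sign exactly when $j\in\mathcal S$. It suffices to check one block of $p$ steps.

By Lemma 3(i), the first $2n+1$ steps start from points with $d<0$. Hence $\xi(\alpha)\equiv0$, and these are Cauchy steps of Example 1. With the negative sign, the same holds for the last two steps.

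With the positive sign, write $d_k$ for $d$ at iterate $k$. Then $d_{2n+1}>0$, and step $2n+2$ has $\xi(\alpha)=\alpha\eta d_{2n+1}$. This changes the objective along the path by $O(\eta^2\|e\|^2)$ in $C^2[0,2]$. Here and below, constants may depend on $n$. As in Lemma 2, the Cauchy step remains continuous and arbitrarily close to the model step when $\eta$ and $\varepsilon$ are small. In particular, $\xi^{(2n+2)}>0$.

By Lemma 3(ii), both $\alpha_{2n+2}$ and $d_{2n+2}/d_{2n+1}$ are then within $0.01$ of $1/3$. In the last step,

$$\xi(\alpha)=\eta d_{2n+1}\max\{0,\ (1-4\alpha)\alpha_{2n+2}+\alpha\,d_{2n+2}/d_{2n+1}\},$$

which vanishes for all $\alpha\ge0.4$. The gradient with respect to $z$ is perturbed by $O(\eta^2\|e\|)$. The projection formulas of Lemma 1 still apply, so $z(\alpha)$ stays on $\mathcal M$ and changes by $O(\eta^2\|e\|)$ in $C^2[0,2]$. By (2), the objective along the path changes by $O(\eta^2\|e\|^2)$, together with its first two derivatives on either side of the kink.

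The model derivative is strictly negative on $[0,0.4]$. So the first local minimizer is again continuous and arbitrarily close to the model step, which is near $1/2$. Thus $\xi^{(2n+3)}=0$. Choosing $\eta$ and $\varepsilon$ after $n$ and $\delta$ keeps all errors in the block below $\delta$, and the nested-interval argument applies. □

Proposition 4 concerns exact active sets, that is, the working sets of [5] with tolerance zero. It shows that, with Cauchy steps, the positive tolerance and strict complementarity in [5, Proposition 1] cannot both be dropped. This remains so even if the conclusion is weakened to eventual periodicity of the active sets.

## 5 Conclusions

Under Assumption 1, and after identification, the best local reduction per iteration that a line search can guarantee for the first phase of [5] is the factor $\rho^2$ defined by (3). Exact search also fails to restore the regular behavior of the bound-constrained case. One active three-dimensional cone and one inactive bound suffice to destroy Akaike's two-cycle and to produce chaotic step lengths. These results do not affect the Newton phase, and they leave room for step-length rules that are planned over several iterations.

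Two questions remain open. We have not excluded the superlinear alternative in Proposition 2 on a set of positive measure. We also do not know whether the instability of the zigzag makes Cauchy steps faster on typical large problems.

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16, 1959.

[2] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

[3] K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. *Journal of Scientific Computing*, 51:560–581, 2012.

[4] G.E. Forsythe. On the asymptotic directions of the s-dimensional optimum gradient method. *Numerische Mathematik*, 11:57–76, 1968.

[5] N. Goldberg and S. Leyffer. Active set method for second-order conic-constrained quadratic programming. Preprint ANL/MCS-P5085-0214, Argonne National Laboratory, 2014.

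[6] J. Kennedy and J.A. Yorke. Topological horseshoes. *Transactions of the American Mathematical Society*, 353:2513–2530, 2001.

[7] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27:408–437, 2017.

[8] D.G. Luenberger. The gradient projection method along geodesics. *Management Science*, 18:620–631, 1972.

[9] G.P. McCormick and R.A. Tapia. The gradient projection method under mild differentiability conditions. *SIAM Journal on Control*, 10:93–98, 1972.

[10] J.J. Moré and G. Toraldo. On the solution of large quadratic programming problems with bound constraints. *SIAM Journal on Optimization*, 1:93–113, 1991.

[11] D. Papini and F. Zanolin. On the periodic boundary value problem and chaotic-like dynamics for nonlinear Hill's equations. *Advanced Nonlinear Studies*, 4:71–91, 2004.

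[12] A.B. Taylor, J.M. Hendrickx, and F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *Journal of Optimization Theory and Applications*, 178:455–476, 2018.

[13] T. Vu and R. Raich. On asymptotic linear convergence of projected gradient descent for constrained least squares. arXiv:2112.11760, 2021.

[14] T. Yu. The essential best and average rate of convergence of the exact line search gradient descent method. arXiv:2305.09140, 2023.
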